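# Stable Matching with Proportionality Constraints: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Vohra (2019) use Scarf's lemma to obtain stable matchings that nearly satisfy bounds on the proportion of each type of applicant. We determine for which bounds such a matching can be computed efficiently. If no group of types is guaranteed a positive share below one half, a damped form of deferred acceptance finds a matching that is feasible and stable up to two seats per constraint, in polynomial time. Every other rule makes the problem PPAD-complete, even if all hospitals use that rule and a small constant error in the proportions is tolerated. When no proportion is pinned to a single value, this holds even if all hospitals classify applicants alike. For two types and a single floor $\alpha<1/2$, the least two-sided error attainable in polynomial time is exactly $\min\{\alpha,1/2-\alpha\}$, unless PPAD $\subseteq$ FP. The same threshold governs a rural hospital theorem.

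**Keywords:** stable matching • diversity • nonexpansive maps • PPAD

## 1. Introduction

Admission rules are often written as percentages. A public university may cap nonresidents at 20% of its class. A school district may require that at least 20% of each school's students be of low socioeconomic status. Both rules make some applicants complements, so the usual theory of deferred acceptance covers neither.

Nguyen and Vohra (2019) treat all such rules by one method. They find a fractional stable matching with Scarf's lemma and round it, which changes the proportions at a school with $N$ students by $O(1/N)$. No polynomial-time algorithm is known for the first step. However, a clearinghouse needs only the rounded outcome, and only for the rule it has adopted. For which rules can that outcome be computed efficiently?

The answer depends on one number. A rule guarantees each group of types some minimum share of the admitted class, possibly zero. Let $\theta$ be the smallest positive guarantee. The cap above has $\theta=0.8$, and the floor has $\theta=0.2$. We prove the following.

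1. If every school has $\theta\ge1/2$, a matching that is feasible and stable up to two seats per constraint can be found in polynomial time (Theorem 1). Capacities are respected exactly. Priorities are arbitrary, and rules may differ across schools.
2. In the same markets, all exactly (bilaterally) stable matchings match the same students. A school with $\theta>1/2$ has the same size in all of them (Theorem 2).
3. For every rule with $\theta<1/2$, the problem is PPAD-complete, even if all schools use that rule and a small constant error is allowed (Theorem 3). As in Nguyen and Vohra's model, schools may classify students differently. This freedom is not needed if the rule leaves room in every proportion.
4. For two common types and a single floor $\alpha<1/2$, we find the exact tolerance at which the problem becomes easy (Theorem 4). Dropping the floor, or raising it to one half, can be done in polynomial time. Staying any fixed amount closer to $\alpha$ than both of these options is PPAD-hard.

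Thus, capping a minority is computationally easy, and guaranteeing one is hard. The following example shows why.

**Example 1.** A school has empty seats because it is short of applicants from a group that must make up a share $f$ of its class. One more applicant from that group lets it admit $(1-f)/f$ others. If $f=0.8$, this is a quarter of a student. If $f=0.2$, it is four students. These students leave other schools, where the effect may repeat. A disturbance can grow as it passes through the market only when $f<1/2$.

### 1.1. Related Work

**1.1.1. Proportions.** Nguyen and Vohra (2019) show that exactly stable matchings need not exist and that deciding coalitional existence is NP-hard. They remark that the fractional problem is PPAD-complete. They do not distinguish among rules or study the complexity of the rounded outcome. Huang (2021) obtains exact stability under one proportional ceiling by a two-stage deferred acceptance algorithm. He requires that every uncapped student outrank every capped student at every school. We do not restrict priorities.

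**1.1.2. Absolute Quotas.** Huang (2010) and Chen et al. (2020) classify the complexity of deciding existence when quotas are fixed numbers. The effect in Example 1 is specific to quotas that move with enrollment.

**1.1.3. Fixed Points.** Our operator is the standard one of Fleiner (2003) and Hatfield and Milgrom (2005), applied to divisible agents as in Alkan and Gale (2003). Those papers, and Ostrovsky (2008), rely on monotonicity, which fails here. The idea of using nonexpansiveness instead comes from the work of Feder (1992) and Subramanian (1994) on Boolean networks. Damping a nonexpansive map is classical (see Halpern 1967). What is new is the characterization of the proportionality rules to which these ideas apply, together with the matching hardness result.

**1.1.4. Hardness of Search.** Scarf's lemma is PPAD-complete in general (Kintali et al. 2013). Csáji (2026) proves that near-feasible stable matchings with couples are PPAD-hard to find for every fixed additive change in capacities. Like him, we reduce from the Pure-Circuit problem of Deligkas et al. (2022) and encode wires by groups of agents with two choices. Our gadgets must work for an arbitrary rule and withstand errors proportional to enrollment.

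Section 2 gives the model. Section 3 studies a hospital's choice among divisible doctors. Section 4 presents the algorithm, and Section 5 the rural hospital theorem. Section 6 proves hardness. Section 7 concludes.

## 2. Proportionality Constraints and Stability Concepts

From here on, the two sides are doctors $D$ and hospitals $H$, and $E$ is the set of mutually acceptable pairs. Each doctor has a strict preference order. Each hospital $h$ has an integer capacity $k_h\ge1$, a strict priority order $\succ_h$, and a partition of its doctors into types $1,\dots,T_h$. A matching $\mu$ uses only pairs in $E$ and respects capacities. Doctor $d$ is *waitlisted* at $h$ if $(d,h)\in E$ and $d$ is unmatched or prefers $h$ to $\mu(d)$.

We drop the index $h$ when the hospital is fixed. We write $N=|\mu(h)|$, and $m_t$ for the number of admitted doctors of type $t$. For a set $S$ of types, $m(S)=\sum_{t\in S}m_t$, and similarly for other vectors. Unless stated otherwise, $\|\cdot\|$ is the $\ell_1$ norm.

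### 2.1. Guaranteed Shares

A *rule* is a pair of rational vectors with $0\le\alpha_t\le\beta_t\le1$ and $\sum_t\alpha_t\le1\le\sum_t\beta_t$. It requires $\alpha_tN\le m_t\le\beta_tN$ for all $t$.

**Definition 1** (Guaranteed Share)**.** For a set $S$ of types with complement $S^c$, let
$$f(S)=\max\{\alpha(S),\,1-\beta(S^c)\},\qquad \theta=\min\{f(S):f(S)>0\}.$$

The number $f(S)$ is the minimum of $p(S)$ over probability vectors with $\alpha\le p\le\beta$. The set of all types has $f=1$, so $\theta$ is well defined. Call the rule *nondegenerate* if some probability vector $q$ has $\alpha_t<q_t<\beta_t$ for all $t$.

**Example 2.** The following rules have $\theta\ge1/2$:

- one type is uncapped, and the caps on the others total at most one half;
- no type may exceed one half.

The following rules are nondegenerate and have $\theta<1/2$:

- a single positive floor below one half;
- with four or more types, no type may exceed one third;
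- with two types, the share of the first must lie in $[a,b]$, where $0<a<b<1$.

The last has the form of the Cambridge, Massachusetts, rule that motivates Nguyen and Vohra. Its two guarantees, $a$ and $1-b$, total less than one.

### 2.2. Stability with Slack

**Definition 2** (Stability with Slack)**.** A matching is *$(\varepsilon,c)$-stable* if the following hold at every hospital, with $s=\varepsilon N+c$.

- **(S1)** $\alpha_tN-s\le m_t\le\beta_tN+s$ for every type $t$.
- **(S2)** Either $N=k$, or some set $S$ with $f(S)>0$ has no waitlisted doctor and satisfies $m(S)\le f(S)N+s$.
- **(S3)** If $d$ of type $t$ is waitlisted, $d'$ of type $t'$ is admitted, and $d\succ_h d'$, then $t\ne t'$, and either $m_t\ge\beta_tN-s$ or $m_{t'}\le\alpha_{t'}N+s$.

With $s=0$, this is the *bilateral stability* of Nguyen and Vohra (2019, Definition 10), which they show implies coalitional stability. Condition (S2) says that the hospital is at its effective capacity. If nobody is waitlisted, the set of all types satisfies it. Condition (S3) says that a priority is overridden only to keep a constraint. The slack is two-sided: it limits both how far a constraint may be violated and how early it may be invoked.

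**Remark 1.** Call a matching *weakly* $(\varepsilon,c)$-stable if it satisfies Definition 2 with "$f(S)>0$" replaced by "$S\neq\emptyset$." Our hardness proofs use only this weaker property. They therefore also cover the approach of perturbing the rule.

Indeed, let $T\ge2$, and suppose $\mu$ is bilaterally stable for hospital-specific rules whose entries differ from the given ones by at most $\varepsilon+c/N$. Each $f(S)$ changes by at most $T-1$ times this amount. Hence, $\mu$ is weakly $((T-1)\varepsilon,(T-1)c)$-stable for the given rules.

## 3. Fractional Choice

### 3.1. The Choice Function

Fix a hospital. Let $y(d)\in[0,1]$ be the extent to which doctor $d$ is available to it. For a vector $x$ on doctors, $x_t$ is its total on type $t$. Let
$$Q(y,n)=\Big\{x:\ 0\le x\le y,\ \ \sum_dx(d)=n,\ \ \alpha_tn\le x_t\le\beta_tn\ \ \forall t\Big\}.$$
Let $n(y)$ be the largest $n\le k$ for which this set is nonempty. The *choice* $C(y)$ is the lexicographically largest element of $Q(y,n(y))$, with coordinates listed in priority order. The *rejection* is $R(y)=y-C(y)$. This is the divisible version of Nguyen and Vohra's choice function. It can be computed in polynomial time by linear programming.

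The set $Q(y,n)$ is nonempty exactly when $y_t\ge\alpha_tn$ for all $t$ and $\sum_t\min\{y_t,\beta_tn\}\ge n$. This is equivalent to $y(S)\ge f(S)n$ for all $S$. Therefore,
$$n(y)=\min\Big\{k,\ \min_{S:f(S)>0}\frac{y(S)}{f(S)}\Big\}.\tag{1}$$
A set with $f(S)>0$ and $y(S)=f(S)n(y)$ is a *bottleneck*. One exists whenever $n(y)<k$, and it is easy to find.¹ Every $x\in Q(y,n)$ has $x(S)\ge f(S)n$. Hence, *no part of any doctor in a bottleneck is rejected*.

Given $x\in Q(y,n)$, call $d$ *open* if $x(d)<y(d)$ and *held* if $x(d)>0$. Call $x$ *exchange-proof* if the following holds: whenever $d$ of type $t$ is open, $d'$ of type $t'$ is held, and $d\succ_hd'$, we have $t\ne t'$ and either $x_t=\beta_tn$ or $x_{t'}=\alpha_{t'}n$. The vector $C(y)$ is exchange-proof, because otherwise a little mass could be moved from $d'$ to $d$.

### 3.2. Comparing Two Choices

In Lemmas 1 and 2, $x\in Q(y,n)$ and $x'\in Q(y',n')$ are both exchange-proof.

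**Lemma 1.** *Let $d\ne d'$ have types $t$ and $t'$. Suppose $d$ is open in $x$ and held in $x'$, whereas $d'$ is held in $x$ and open in $x'$. Then $t\ne t'$, and the following inequalities do not both hold:*
$$x_t/n<x'_t/n',\qquad x_{t'}/n>x'_{t'}/n'.$$

**Proof.** Suppose the conclusion fails. If both inequalities hold, then in $x$, type $t$ is below its ceiling and type $t'$ is above its floor. In $x'$, type $t'$ is below its ceiling and type $t$ is above its floor. In that case, and also when $t=t'$, the ranking $d\succ_hd'$ contradicts exchange-proofness of $x$. The ranking $d'\succ_hd$ contradicts that of $x'$. ∎

**Lemma 2.**

*(a) If $y\le y'$ and $n=n'$, then $y-x\le y'-x'$. In particular, $Q(y,n)$ has at most one exchange-proof element.*

*(b) Suppose $n\le n'$, $x(S)=f(S)n$, and $x'(S)=f(S)n'$. If $y=y'$ on the doctors outside $S$, then $x\le x'$ on those doctors.*

**Proof.** (a) Suppose $y(d)-x(d)>y'(d)-x'(d)$, where $d$ has type $t$. Then $d$ is open in $x$, and $x'(d)>x(d)$, so $d$ is held in $x'$. Any $d'$ with $x'(d')<x(d')$ is held in $x$ and open in $x'$. By Lemma 1, no such $d'$ has type $t$. Thus, $x'_t>x_t$. The totals are equal, so some type $t'$ has $x'_{t'}<x_{t'}$. That type contains such a $d'$, contradicting Lemma 1.

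(b) Suppose $x(d')>x'(d')$, where $d'$ has type $t'\notin S$. Then $n>0$, and $d'$ is held in $x$ and open in $x'$. Any $d$ outside $S$ with $x(d)<x'(d)$ is open in $x$ and held in $x'$. By Lemma 1, no such $d$ has type $t'$. Thus, $x'_{t'}<x_{t'}$, and so $x'_{t'}/n'<x_{t'}/n$.

The types outside $S$ have total share $1-f(S)$ in both vectors. Hence, some $t\notin S$ has $x'_t/n'>x_t/n$. Then $x'_t>x_t$, so type $t$ contains such a $d$. This contradicts Lemma 1. ∎

The next lemma makes Example 1 precise.

**Lemma 3.** *For all $y,y'$,*
$$\|R(y)-R(y')\|\le\max\{1,(1-\theta)/\theta\}\,\|y-y'\|.$$
*If $\theta\ge1/2$, then*
$$\|R(y)-R(y')\|+(2\theta-1)\,|n(y)-n(y')|\le\|y-y'\|.\tag{2}$$

**Proof.** By the triangle inequality, we may assume that $y'$ arises from $y$ by raising one coordinate $d$ by $\delta>0$. By subdividing, we may also assume that a single term attains the minimum in (1) on the whole segment from $y$ to $y'$. Write $n=n(y)$ and $n'=n(y')$.

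*Case 1: $n'=n$.* Lemma 2(a) gives $R(y)\le R(y')$. The totals of these vectors differ by $\delta$, so $\|R(y)-R(y')\|=\delta$.

*Case 2: $n'>n$.* Some set $S$ containing the type of $d$ is a bottleneck at both ends, and $\delta=f(S)(n'-n)$. Both rejection vectors vanish on $S$. Outside $S$, Lemma 2(b) shows that the choice rises in every coordinate. Therefore,
$$\|R(y)-R(y')\|=(1-f(S))(n'-n)=\frac{1-f(S)}{f(S)}\,\delta=\delta-(2f(S)-1)(n'-n).$$
Both claims follow from $f(S)\ge\theta$. ∎

## 4. Algorithm

A doctor chooses among offers in the same way as a hospital with capacity one and a single type. Such a hospital has $\theta=1$, so Lemma 3 applies to doctors too. Let $C_H,R_H$ and $C_D,R_D$ be the maps on $[0,1]^E$ obtained by applying the choice and rejection functions of all hospitals and all doctors, respectively. Define
$$F(y)=\mathbf 1-R_D\big(\mathbf 1-R_H(y)\big).$$
In words, each hospital offers whatever it has not rejected, and each doctor remains available to the extent that she has not rejected the offer. Put
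$$x=C_H(y),\qquad z=\mathbf 1-R_H(y),\qquad v=C_D(z).$$
Then $F(y)-y=v-x$. At a fixed point, the two sides choose the same fractional matching.

**Theorem 1.** *If $\theta_h\ge1/2$ for every hospital, a $(0,2)$-stable matching can be computed in polynomial time. The algorithm uses $O(|E|\log|E|)$ evaluations of $F$ and one network flow computation.*

Some slack is necessary. The market in which Nguyen and Vohra show that no stable matching exists has $\theta_h=1/2$ at every hospital.

### 4.1. Rounding

Nguyen and Vohra round an exact fractional solution by a network flow, as in Budish et al. (2013). The next lemma shows that a crude approximation suffices. It holds for all rules.

**Lemma 4.** *Given a rational $y$ with $\|F(y)-y\|<1$, a $(0,2)$-stable matching can be found in polynomial time.*

**Proof.** For each hospital with $n_h(y)<k_h$, fix a bottleneck $S_h$. Build a network with a root, one node for each pair in $E$, and the following arcs.

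- Arcs lead from the root to each doctor, and from each doctor to each of her pairs. They carry the corresponding sums of $v$.
- Arcs lead from each pair to a node for its type at its hospital $h$, then to a node for $S_h$ or $S_h^c$, then to $h$, and then to the root. They carry the corresponding sums of $x$. If $h$ is full, the nodes for $S_h$ and $S_h^c$ are skipped.

Give each arc the floor and ceiling of the amount it carries as its lower and upper bounds.

Flow is conserved except at the root and at the pairs, where the net inflow is $v(d,h)-x(d,h)$. Hence, the net inflow into any node set $W$ is at most $\|v-x\|<1$. (If $W$ contains the root, consider its complement.) The sum of the lower bounds entering $W$, minus the sum of the upper bounds leaving $W$, is thus an integer less than one. So it is at most zero.

This is the condition of Hoffman's (1960) circulation theorem, and an integral circulation within the bounds exists. It defines a matching $\mu$ that respects capacities and uses only pairs on which both $x$ and $v$ are positive. In particular, *admitted doctors are held in $x$*.

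Next, *waitlisted doctors are open in $x$*. Let $d$ be waitlisted at $h$. Either $d$ is matched to a worse hospital, on which $v$ is positive, or $d$ is unmatched, and her total in $v$ is below one. In both cases, she has accepted the entire offer from $h$, so $v(d,h)=z(d,h)$. Because $\mu$ does not use $(d,h)$, we have $v(d,h)<1$. Hence, $R_H(y)(d,h)=1-z(d,h)>0$.

Now fix $h$ and write $n=n_h(y)$. The numbers $N$, $m_t$, and $m(S_h)$ differ from $n$, $x_t$, and $x(S_h)$, respectively, by less than one. This gives (S1) with $s=2$. Together with exchange-proofness, it gives (S3). If $n=k$, then $N=k$. Otherwise, $S_h$ has no open doctor and thus no waitlisted doctor, and $m(S_h)<f(S_h)n+1<f(S_h)N+2$. This gives (S2). ∎

### 4.2. Damped Deferred Acceptance

**Proof of Theorem 1.** By Lemma 3, $\|F(y)-F(y')\|\le\|y-y'\|$ for all $y,y'$. Let $\eta=1/(4|E|)$ and $\xi=1/(20|E|^2)$. Start from $y^0=0$. Let $y^{j+1}$ be $(1-\eta)F(y^j)$ with each coordinate rounded down to a multiple of $\xi$. Then
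$$\|y^{j+1}-y^j\|\le(1-\eta)\|y^j-y^{j-1}\|+|E|\xi,$$
and so
$$\|y^{j+1}-y^j\|\le(1-\eta)^j|E|+|E|\xi/\eta.$$
For $j=\lceil4|E|\ln(4|E|)\rceil$, the right-hand side is at most $1/4+1/5$. Also, $\|F(y^j)-y^{j+1}\|\le\eta|E|+|E|\xi\le1/4+1/20$. Hence, $\|F(y^j)-y^j\|\le3/4$, and Lemma 4 applies. ∎

**Remark 2.** For arbitrary rules, $F$ is computable in polynomial time and is Lipschitz by Lemma 3. Finding a point that such a map of the cube moves by less than a given amount is in PPAD (Etessami and Yannakakis 2010). By Lemma 4, a $(0,2)$-stable matching always exists, and finding one is in PPAD.

### 4.3. Modifying the Rule

The output of Theorem 1 can also be described as exactly stable for nearby rules, as Nguyen and Vohra describe theirs. At a hospital with $N\ge2$, set $\bar\alpha_t=m_t/N$ if $x_t=\alpha_tn$ or $m_t<\alpha_tN$. Set $\bar\beta_t=m_t/N$ if $x_t=\beta_tn$ or $m_t>\beta_tN$. Keep all other entries. Each entry changes by less than $2/N$, and (S1) and (S3) hold with no slack.

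For (S2), suppose $n<k$. Either all types in $S_h$ are at their floors in $x$, or all types outside it are at their ceilings. So the new guarantee of $S_h$ is $m(S_h)/N$. This is positive: $m(S_h)=0$ would give $x(S_h^c)\le x(S_h)<1$, and hence $N\le1$. At an empty hospital, the original rule already works with no slack.

Thus, the conditions of bilateral stability hold for the modified rules at every hospital that does not receive exactly one doctor.²

## 5. Properties of Stable Matchings

Nguyen and Vohra note that the rural hospital theorem (Roth 1986) fails under proportionality constraints. It survives when no minority is guaranteed.

**Theorem 2.** *Suppose $\theta_h\ge1/2$ for every hospital. Then all bilaterally stable matchings match the same doctors. Each hospital with $\theta_h>1/2$ receives the same number of doctors in all of them.*

**Proof.** Let $\mu$ be bilaterally stable. Set $y(d,h)=1$ if $d$ is admitted or waitlisted at $h$, and $y(d,h)=0$ otherwise. By (S1), (S2), and (1), $n_h(y)=|\mu(h)|$. By (S3), $\mu(h)$ is exchange-proof, so $C_H(y)=\mu$ by Lemma 2(a). The vector $z$ then indicates the pairs at which the doctor is not waitlisted. Therefore, $C_D(z)=\mu$ and $F(y)=y$.

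Let $y'$ arise in the same way from a second bilaterally stable matching $\mu'$. Let $b$ be the number of doctors matched in exactly one of the two. Applying (2) to the doctors and then to the hospitals gives
$$\|y-y'\|=\|F(y)-F(y')\|\le\|y-y'\|-b-\sum_h(2\theta_h-1)\,\big||\mu(h)|-|\mu'(h)|\big|.$$
Every subtracted term is nonnegative and must therefore vanish. ∎

**Example 3.** Neither threshold can be lowered. Consider a single floor $a/b\le1/2$ on type 1, and two hospitals of capacity $b$. Groups $A_1,A_2$ have $a$ doctors each, and groups $B_1,B_2$ have $b-2a$ each. For $\{i,j\}=\{1,2\}$, hospital $h_i$ regards $A_i$ as type 1 and $A_j\cup B_i$ as type 2. Doctors in $A_i$ prefer $h_j$ to $h_i$, and doctors in $B_i$ accept only $h_i$.

For either $i$, assigning $A_1\cup A_2\cup B_i$ to $h_i$ and leaving $h_j$ empty is bilaterally stable. The hospital sizes differ between these two matchings. If $a/b<1/2$, so do the sets of matched doctors.

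## 6. Guarantees Below One Half

**Theorem 3.** *Fix a rule with $\theta<1/2$. There is $\varepsilon_0>0$ such that, for all constants $\varepsilon\in[0,\varepsilon_0]$ and $c\ge2$, finding an $(\varepsilon,c)$-stable matching is PPAD-complete in markets where every hospital uses this rule. This holds even if each doctor lists at most two hospitals and capacities are bounded by a constant. If the rule is nondegenerate, it holds even if all hospitals use the same partition into types.*

**Theorem 4.** *Suppose there are two types, common to all hospitals, and the only constraint at each hospital is a floor $\alpha\in(0,1/2)$ on type 1. Fix $c\ge2$ and $\varepsilon\ge0$. An $(\varepsilon,c)$-stable matching can be found in polynomial time if $\varepsilon\ge\min\{\alpha,1/2-\alpha\}$. Otherwise, the problem is PPAD-complete.*

Membership in PPAD follows from Remark 2. Both hardness claims come from one reduction.

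### 6.1. Pure-Circuit

An instance of Pure-Circuit has a set of nodes and a set of gates. Each node is the output of exactly one gate, and cycles are allowed. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following conditions.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al. 2022, Theorem 2.1). We may assume that each node is an input of at most one gate. Otherwise, feed it into a tree of PURIFY gates and give each reader its own leaf. This copies the values 0 and 1, and no condition is triggered by an input being $\bot$.

In our markets, a doctor lists at most two hospitals. She *spills* if she is not matched to her first choice. She is *present* at $h$ if she lists $h$ first, or lists it second and spills. The doctors present at $h$ are exactly those admitted or waitlisted there. The *inputs* of a hospital list it second, and its *outputs* list it first.

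A *block* is a set of doctors. Its value is 0 if none of them spills, 1 if all of them spill, and $\bot$ otherwise.

Throughout, the matching is weakly $(\varepsilon,c)$-stable. Fix a set $S$ with $f(S)=\theta$. It is nonempty and proper. We need a positive rational probability vector $p$ and a rational $\gamma$ such that
$$2p(S)<\gamma\le1,\qquad(T-1)\varepsilon<\theta,\qquad p(U)\ge\gamma\,(f(U)+\varepsilon)\ \text{ for all nonempty proper }U.\tag{3}$$
These are chosen in Section 6.4.

### 6.2. Two Kinds of Hospitals

A *lever* of scale $M$ has capacity $M$ and exactly $p_tM$ doctors of each type $t$. The $p(S)M$ doctors with types in $S$ are its inputs. The rest are its outputs. Priorities are arbitrary.

**Lemma 5.** *There is a constant $c_0$, independent of $M$, with the following property. If no input of a lever spills, at least $(1-p(S))M-c_0$ outputs spill. If all inputs spill, at most $(1-\gamma)M+c_0$ outputs spill.*

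**Proof.** If no input spills, then $m(S)=0$. Sum the floors in (S1) over $S$ if $\theta=\alpha(S)$, and otherwise sum the ceilings over $S^c$. Either way, $\theta N\le(T-1)(\varepsilon N+c)$. By (3), $N$ is bounded by a constant.

If all inputs spill, all $M$ doctors are present. By (S2), either $N=M$, or some nonempty proper set $U$ is admitted in full and
$$p(U)M\le(f(U)+\varepsilon)N+c\le p(U)N/\gamma+c.$$
In both cases, $N\ge\gamma M-c/\min_tp_t$. At most $M-N$ outputs spill. ∎

The second kind of hospital, a *relay*, counts its spilled inputs and compares the count with a threshold. We give two constructions.

- **Construction A** applies if some rational probability vector $q$ and some $\kappa>\varepsilon$ satisfy $\alpha_t+\kappa\le q_t\le\beta_t-\kappa$ for all $t$. It accepts inputs and outputs of any prescribed types. Put $\rho=0$.
- **Construction B** applies to every rule, but uses its own partition into types. Put $\rho=T^2\varepsilon$.

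**Lemma 6.** *Given a set of inputs, an ordered list of $B\ge1$ outputs, and an integer $w\ge0$, one can add doctors who list only this hospital and choose its capacity so that the following holds. Let $u$ be the number of inputs that spill, and let $\Delta=\rho(w+B)+Tc+1$. The outputs that spill form a final segment of the list. None spills if $u\le w-\Delta$, and all spill if $u\ge w+B+\Delta$.*

**Proof.** Let $r=w+B$. In both constructions, the inputs rank above the outputs, and the outputs are ranked in the given order. At the bottom of the priority order are $k$ *fillers* of each type. Any nonempty set of types without a waitlist thus has at least $k$ admitted doctors, so (S2) gives $N=k$. By (S3), the admitted doctors of each type form an initial segment of the present doctors of that type.

*Construction A.* Choose $k$ so that all $q_tk$ are integers and $(\kappa-\varepsilon)k\ge r+c$. At the top of the priority order, add $q_1k-r$ doctors of type 1 and $q_tk$ doctors of each other type $t$. Let $K$ consist of the $k$ best present doctors. The number of type $t$ doctors in $K$ is within $r$ of $q_tk$.

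Suppose $\mu(h)\ne K$. Take $d\in K\setminus\mu(h)$ of type $t$ and $d'\in\mu(h)\setminus K$ of type $t'$. Then $d\succ_hd'$, and the initial segment property gives
$$m_t<q_tk+r\le\beta_tk-s,\qquad m_{t'}>q_{t'}k-r\ge\alpha_{t'}k+s.$$
This contradicts (S3). Hence, $\mu(h)=K$. Exactly the last $\min\{B,\max\{0,u-w\}\}$ outputs spill.

*Construction B.* The largest share that the rule permits for type $\tau$ is $\sigma=\min\{\beta_\tau,1-\sum_{t\ne\tau}\alpha_t\}$. Choose $\tau$ with $\sigma\ge1/T$, and give all inputs and outputs type $\tau$. The spilled outputs then form a final segment. Set $k=\lceil r/\sigma\rceil\le Tr$, so that $r\le\sigma k<r+1$ and $(T-1)s\le\Delta-1$.

By (S1), $m_\tau\le\sigma k+(T-1)s<r+\Delta$. Thus, no output is admitted if $u\ge r+\Delta$.

Now suppose that some output spills, so that $m_\tau<u+B$. This output outranks all doctors of other types. By (S3), either $m_\tau\ge\beta_\tau k-s$, or $m_t\le\alpha_tk+s$ for all $t\ne\tau$. In both cases, $m_\tau\ge\sigma k-(T-1)s>r-\Delta$. Hence, $u>w-\Delta$. ∎

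### 6.3. Gates

By (3), $g=(\gamma-p(S))/p(S)$ exceeds one. This is where the threshold one half enters. Fix a rational $g_0$ with $1<g_0<g$, and let $\zeta=(g-g_0)p(S)/2$. Assume
$$\rho<\min\{\zeta,1/4\}.\tag{4}$$

An *inverter* is a lever of scale $M$ whose outputs are the inputs of a relay with $w=(1-\gamma+\zeta)M$. Its input block is the set of $A=p(S)M$ inputs of the lever. Its output block is the set of outputs of the relay, and it may have any size $B\le g_0A$.

**Lemma 7.** *For all sufficiently large $M$, an inverter turns an input block of value 0 into an output block of value 1, and an input block of value 1 into an output block of value 0.*

**Proof.** We have $w+B\le(1-p(S)-\zeta)M\le M$. By (4), $\Delta+c_0\le\zeta M$ for large $M$. If the input has value 0, Lemma 5 gives $u\ge(1-p(S))M-c_0\ge w+B+\Delta$. If it has value 1, then $u\le(1-\gamma)M+c_0\le w-\Delta$. Apply Lemma 6. ∎

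An inverter thus negates a signal and can enlarge it by the factor $g_0>1$.

**Lemma 8.** *Suppose (3) and (4) hold. Then Pure-Circuit reduces to finding a weakly $(\varepsilon,c)$-stable matching in a market with lists of length at most two and bounded capacities. With Construction A, all hospitals use the same partition.*

**Proof.** Represent each node by a block of $L$ doctors. Here $L$ is a large constant, divisible by the denominators of the finitely many rational numbers used below. Build each gate in two stages.

First, the one or two input blocks of the gate are the inputs of a relay with $w=B=L/3$. By (4), $\Delta\le L/3$ for large $L$. The output block of this relay has value 0 if all input blocks have value 0. It has value 1 if some input block has value 1.

Second, pass this block through a chain of $J$ inverters, where $g_0^J\ge6$. Each inverter but the last enlarges its block by the factor $g_0$. The last may have an output block of any size up to $2L$.

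- For a NOR gate, take $J$ odd and let the last block have size $L$. It represents the output node. Lemma 7 gives the NOR conditions.
- For a PURIFY gate, take $J$ even and let the last block have size $2L$. Its first and second halves represent the two output nodes. Lemma 7 shows that both copy an input of value 0 or 1. For any input, the doctors who spill form a final segment. So either the first half has value 0 or the second half has value 1.

The values of the node blocks therefore solve the Pure-Circuit instance. Each gate uses a constant number of doctors and hospitals, with constant capacities.

Finally, no doctor lists two levers, and Construction A imposes no condition on the types of its inputs and outputs. With that construction, each doctor can be given a single type. ∎

### 6.4. Choosing the Parameters

Increasing $\varepsilon$ weakens the requirement on the matching, so for hardness we may take $\varepsilon$ rational.

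**Proof of Theorem 3.** Take a rational probability vector $p^*$ with $\alpha\le p^*\le\beta$ and $p^*(S)=\theta$. For a small rational $\nu>0$, put
$$p_t=(1-\nu)p_t^*+\nu/T,\qquad\gamma=1-\nu.$$
Because $\theta<1/2$, we can choose $\nu$ so that $2p(S)<\gamma$. Every nonempty $U$ satisfies $p(U)\ge\gamma f(U)+\nu/T$. Hence, (3) holds for all small $\varepsilon$.

The number $\zeta$ does not depend on $\varepsilon$, so (4) also holds for small $\varepsilon$, with either construction. If the rule is nondegenerate, Construction A applies for small $\varepsilon$. Lemma 8 completes the proof. ∎

**Proof of Theorem 4.** Here $f(\{1\})=\alpha$ and $f(\{2\})=0$. Suppose first that $\varepsilon<\min\{\alpha,1/2-\alpha\}$. Take
$$S=\{1\},\qquad p=(\alpha,1-\alpha),\qquad\gamma=\frac{\alpha}{\alpha+\varepsilon}.$$
The inequality $\gamma>2\alpha$ is equivalent to $\alpha+\varepsilon<1/2$. The inequality $(T-1)\varepsilon<\theta$ is $\varepsilon<\alpha$. The last condition in (3) is an equality for $U=\{1\}$ and is immediate for $U=\{2\}$. Construction A applies with $q=(1/2,1/2)$ and $\kappa=1/2-\alpha$. Lemma 8 gives hardness.

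If $\varepsilon\ge\alpha$, ignore the floor and run deferred acceptance. Then (S1) is trivial, every hospital is full or has no waitlist, and (S3) is vacuous.

If $\varepsilon\ge1/2-\alpha$, raise every floor to $1/2$ and apply Theorem 1. The sets with a positive guarantee are unchanged, and each bound in Definition 2 moves by at most $\varepsilon N$. So the output is $(\varepsilon,2)$-stable for the floor $\alpha$. ∎

**Remark 3.** The last sentence of Theorem 3 cannot be extended to all rules unless PPAD $\subseteq$ FP. Suppose there are two common types, and all hospitals require the same fixed shares $a$ and $1-a$. Weight the coordinates of the two types by $1/a$ and $1/(1-a)$.

In Case 1 of Lemma 3, only rejections of $d$'s own type change. In Case 2, the weighted change in rejections is at most $n'-n$, which is the weighted size of the increase in $y$. All coordinates of one doctor have the same weight. Hence, $F$ is nonexpansive in the weighted norm, and the proof of Theorem 1 applies with adjusted constants.

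## 7. Conclusion

A proportionality rule determines how many applicants one additional applicant can bring in. When that number is at most one, a nearly feasible stable matching can be computed quickly, and a rural hospital theorem holds. When it exceeds one, the rule can amplify small changes, and the search problem is PPAD-complete in the model of Nguyen and Vohra. These are worst-case statements, and they do not preclude good performance on particular markets.

We have not classified degenerate rules when all hospitals share one partition. We also do not know the exact tolerance threshold for general rules, or what replaces $\theta$ when types overlap.

## Endnotes

¹ Let $n=n(y)<k$, and suppose no single type is a bottleneck. Then any bottleneck $S^*$ has $f(S^*)=1-\beta((S^*)^c)>0$, and $\sum_t\min\{y_t,\beta_tn\}=n$. It follows that $\{t:y_t\le\beta_tn\}$ contains $S^*$ and is itself a bottleneck. So only $T+1$ sets need to be tested.

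² At a hospital with one doctor, a guaranteed share may be rounded to zero, and it then no longer limits the effective capacity. Measuring slack in seats, as in Definition 2, avoids this boundary case.

## References

Alkan A, Gale D (2003) Stable schedule matching under revealed preference. *J. Econom. Theory* 112(2):289–306.

Budish E, Che Y-K, Kojima F, Milgrom P (2013) Designing random allocation mechanisms: Theory and applications. *Amer. Econom. Rev.* 103(2):585–623.

Chen J, Ganian R, Hamm T (2020) Stable matchings with diversity constraints: Affirmative action is beyond NP. arXiv:2001.10087.

Csáji G (2026) Finding integral stable matchings is PPAD-complete: Unimodular hypergraphs, network *b*-matchings, and kernels in perfect graphs. arXiv:2611.28976.

Deligkas A, Fearnley J, Hollender A, Melissourgos T (2022) Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.

Etessami K, Yannakakis M (2010) On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39(6):2531–2597.

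Feder T (1992) A new fixed point approach for stable networks and stable marriages. *J. Comput. System Sci.* 45(2):233–284.

Fleiner T (2003) A fixed-point approach to stable matchings and some applications. *Math. Oper. Res.* 28(1):103–126.

Halpern B (1967) Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73(6):957–961.

Hatfield JW, Milgrom PR (2005) Matching with contracts. *Amer. Econom. Rev.* 95(4):913–935.

Hoffman AJ (1960) Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proc. Sympos. Appl. Math.* 10:113–127.

Huang C (2021) Unidirectional substitutes and complements. arXiv:2108.12572.

Huang C-C (2010) Classified stable matching. *Proc. 21st Annual ACM-SIAM Sympos. Discrete Algorithms*, 1235–1253.

Kintali S, Poplawski LJ, Rajaraman R, Sundaram R, Teng S-H (2013) Reducibility among fractional stability problems. *SIAM J. Comput.* 42(6):2063–2113.

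Nguyen T, Vohra R (2019) Stable matching with proportionality constraints. *Oper. Res.* 67(6):1503–1519.

Ostrovsky M (2008) Stability in supply chain networks. *Amer. Econom. Rev.* 98(3):897–923.

Roth AE (1986) On the allocation of residents to rural hospitals: A general property of two-sided matching markets. *Econometrica* 54(2):425–427.

Subramanian A (1994) A new approach to stable matching problems. *SIAM J. Comput.* 23(4):671–700.
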